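\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\CT}{\mathsf{C}^{\mathrm{TF}}}
\newcommand{\CN}{\mathsf{C}^{\mathrm{NN}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ReLU}{ReLU}
\allowdisplaybreaks

\title[Polynomial-Size Transformers for Column-Symmetric Functions]{Polynomial-Size Transformers for Column-Symmetric Functions: Efficiency in Degree and Rank}
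\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Transformers are known to approximate column-symmetric polynomials of degree $s$ on $[0,1]^{d\times n}$ with a size independent of $n$, but with a width of order $(2d)^s$. We determine when the exponential growth can be avoided. Our main theorem states that the average of any bounded ReLU network over all $n^r$ tuples of $r$ columns is approximated within $\eps$, on every input of every length, by one Transformer whose size is polynomial in the size of the network and in $1/\eps$. Two softmax attention layers and one mean pooling suffice for every $r$, without positional encoding or random inputs. Consequently, the smallest Transformer approximating a bounded column-symmetric polynomial has, up to a polynomial, the size of the smallest ordinary network approximating it on $O(s^4/\eps)$ distinct columns. With uniform attention this fails: some such polynomials with small networks need size $(d/s)^{\Omega(s)}$. The proof replaces random sampling of columns by an iterated zig-zag product.
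\end{abstract}

\maketitle

\section{Introduction}

The Transformer \cite{Vas17} applies the same parameters to every column of its input matrix, and lets the columns communicate in pairs through attention. One network can therefore process inputs of any length. Transformers are universal approximators \cite{Yun20}, but universality does not tell us which functions have a \emph{small} Transformer.

Takeshita and Imaizumi \cite{TI25} studied this question for column-symmetric polynomials on $[0,1]^{d\times n}$. For a normalized polynomial of degree $s$ with positive coefficients, they obtained error $8^sN^{-L}$ with width $12(2d)^sN$ and depth $2sL+3s$. The size does not depend on $n$, but it is exponential in $s$, and they left its reduction as a main problem. Behind the exponential factor is a structural difficulty. A term of the polynomial may couple $r$ columns, a number they call the \emph{rank}, whereas attention couples only two. Their construction rewrites every term through sums over single columns, and exponentially many such sums appear.

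In this paper, we show that pairwise attention handles every rank at polynomial cost. Let $F$ be any bounded ReLU network that takes $r$ columns. We construct one Transformer, of size polynomial in the size of $F$ and in $1/\eps$, that approximates
\begin{equation}\label{eq:avg}
\Phi_F(\X)=\frac1{n^r}\sum_{i_1,\dots,i_r=1}^nF(\x_{i_1},\dots,\x_{i_r})
\end{equation}
within $\eps$ for all $n$ and all $\X$ (Theorem \ref{th1}). It has two attention layers and one mean pooling, whatever $r$ is. From this we determine, up to a polynomial, the Transformer size of every bounded column-symmetric polynomial, with no condition on signs (Theorem \ref{th2}). For the class in \cite{TI25}, the size is $\poly(d,s,1/\eps)$. We also show that Transformers which use attention only for summation, as in \cite{TI25}, cannot achieve Theorem \ref{th1} or \ref{th2} (Theorem \ref{th3}).

A randomized algorithm would estimate \eqref{eq:avg} by sampling. A Transformer is deterministic and must be accurate on every input, so we let each column examine a different small sample and arrange that most samples are accurate. There are two obstacles. First, a table of random samples for all columns is too large to store in the parameters. We generate the samples from a small table by iterating the zig-zag product, and we analyze the iteration in a norm built from $F$. This makes the sample size polynomial in the logarithm of the number of possible columns. Second, the columns have no positions, and equal columns always behave identically. We use attention to assign addresses by quantiles, and let the rarest columns choose the samples.

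\subsection{Related Works}

\subsubsection{Approximation Theory of Transformers}
Rates for general smoothness classes are given in \cite{Sie26,dF26}; the exponents involve the input dimension $dn$. Universality uniformly in $n$ is proved in \cite{FHP25}, without a polynomial bound on the size. Bhattacharyya \cite{Bha26} converts any network computing a symmetric function of Boolean columns into a symmetric architecture with $\widetilde O(dn)$ additional parameters, by extracting the whole input in sorted order. Sanford, Hsu and Telgarsky \cite{SHT24} use attention to route messages between positions, with a width that grows with $n$. We also sort and route, but with a size independent of $n$.

\subsubsection{Higher-Order Interactions in Symmetric Networks}
The average \eqref{eq:avg} is a V-statistic. In machine learning it is a form of $r$-ary Janossy pooling \cite{Mur19}, with Deep Sets corresponding to $r=1$ and self-attention to $r=2$ \cite{Wag22}. Zweig and Bruna \cite{ZB22} separated $r=1$ from $r=2$ exponentially for analytic activations and one pooling, and \cite{Bha26} separates them when sums are noisy. Theorem \ref{th3} is a separation of the same kind for ReLU networks with exact arithmetic and repeated pooling. Sanford, Hsu and Telgarsky \cite{SHT23} showed that a small attention layer cannot detect a matching triple, and conjectured that depth does not help. This has motivated higher-order attention mechanisms \cite{SHT23,CPA26}. Theorem \ref{th1} shows that for averages at inverse-polynomial accuracy there is no superpolynomial gap beyond $r=2$. It does not address the detection of a single triple.

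\subsubsection{Sampling and Derandomization}
Levin and Chandrasekaran \cite{LC26} approximate symmetric polynomials and other models by evaluating them on \emph{random} samples of columns. The principle that bounded symmetric polynomials of low degree can be estimated from samples also appears in quantum query complexity \cite{AA14,Zha12,Cha19}, and Lemma \ref{lm:sample} is a version of it. Averaging over a sparse set of tuples goes back to incomplete U-statistics \cite{Blo76}, and fixing random choices by a union bound to \cite{Adl78}. The zig-zag product is due to Reingold, Vadhan and Wigderson \cite{RVW02}. Mendel and Naor \cite{MN14} analyzed it beyond Hilbert space, and expanders are used to estimate average distances in \cite{BGS07,MN15}. To our knowledge, the sampler in Proposition \ref{prop1}, which works for an arbitrary kernel and has a description of size polylogarithmic in the number of points, is new.

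\subsection{Notation}
The columns of $\X\in[0,1]^{d\times n}$ are $\x_1,\dots,\x_n$, and $\mu_{\X}=n^{-1}\sum_i\delta_{\x_i}$. We write $\mu(g)=\int g\,d\mu$ and $[N]=\{0,\dots,N-1\}$. The map $\clip_I$ sends a real number to the nearest point of an interval $I$. Unless stated otherwise, distances and Lipschitz constants refer to the maximum norm. The constant $C$, and all constants in $O(\cdot)$ and $\poly(\cdot)$, are absolute. Throughout, $0<\eps\le1/2$.

\subsection{Paper Organization}
Section \ref{sec2} gives the definitions and Section \ref{sec3} the results. Section \ref{sec4} reduces Theorem \ref{th1} to three propositions, which are proved in Sections \ref{sec5}--\ref{sec7}. Section \ref{sec8} deduces Theorems \ref{th1} and \ref{th2}, and Section \ref{sec9} proves Theorem \ref{th3}. Section \ref{sec10} discusses limitations. Standard network constructions are collected in the appendices.

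\section{Preliminaries}\label{sec2}

\subsection{Neural Networks and Transformers}

\begin{defi}[ReLU feed-forward neural network]
An \emph{FNN} of depth $L$ is a composition of $L$ affine maps, with the entrywise function $\ReLU(t)=\max(t,0)$ between consecutive ones. Its \emph{width} is the largest dimension of a layer, including the input and the output.
\end{defi}

\begin{defi}[Transformer]
A \emph{Transformer} of depth $L$ is a composition of $L$ blocks $\mathrm{FF}\circ\mathrm{Attn}$, where
\begin{align*}
\mathrm{Attn}(\boldsymbol Z)&=\boldsymbol Z+\sum_{h}\boldsymbol W_O^h\boldsymbol W_V^h\boldsymbol Z\cdot\mathrm{softmax}\big[(\boldsymbol W_K^h\boldsymbol Z)^\top\boldsymbol W_Q^h\boldsymbol Z\big],\\
\mathrm{FF}(\boldsymbol Z)&=\boldsymbol Z+\boldsymbol W_2\ReLU(\boldsymbol W_1\boldsymbol Z+\boldsymbol b_1\boldsymbol 1^\top)+\boldsymbol b_2\boldsymbol 1^\top,
\end{align*}
and softmax acts on each column. Its \emph{width} is the largest of the number of rows of $\boldsymbol Z$, the number of rows of a matrix $\boldsymbol W_1$, and the total dimension of the heads in a layer. The input $\X$ is padded with zero rows, and $\TF(\X)$ is the top left entry of the output. An attention layer is \emph{active} if some $\boldsymbol W_O^h$ is nonzero, and \emph{uniform} if all $\boldsymbol W_K^h$ and $\boldsymbol W_Q^h$ vanish.
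\end{defi}

This is the architecture of \cite{Yun20,TI25}. The \emph{size} of an FNN or a Transformer is its number of parameters, zeros included, plus $\log_2(1+B)$, where $B$ is the largest absolute value of a parameter. Large weights are thus charged for. We write $\CN_\eps(f)$ and $\CT_\eps(f)$ for the infimum of the sizes of FNNs and of Transformers, respectively, that approximate $f$ uniformly within $\eps$.

\subsection{Symmetric Polynomials and Averages}

A polynomial on $[0,1]^{d\times n}$ is \emph{column-symmetric} if it is unchanged by every permutation of the columns.

\begin{defi}[Rank-$r$ average]
For $F:[0,1]^{d\times r}\to[-1,1]$ and a finitely supported probability measure $\mu$ on $[0,1]^d$, put $\Phi_F(\mu)=\int F\,d\mu^{\otimes r}$. We write $\Phi_F(\X)$ for $\Phi_F(\mu_{\X})$, in agreement with \eqref{eq:avg}.
\end{defi}

\begin{defi}[Restriction to $r$ columns]
For $f$ on $[0,1]^{d\times n}$ and $r\le n$, define
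\[
f_r(\y_1,\dots,\y_r)=f(\y_1,\dots,\y_r,\y_1,\dots,\y_r,\y_1,\dots),
\]
where the list is repeated until $n$ columns are filled.
\end{defi}

\section{Efficient Approximation of Column-Symmetric Functions}\label{sec3}

Our main theorem concerns averages of an arbitrary network.

\begin{thm}\label{th1}
Let $F:[0,1]^{d\times r}\to[-1,1]$ be an FNN of width $W$ and depth $L$ that is $\Lambda$-Lipschitz, where $\Lambda\ge2$. Put $P=(dr\eps^{-1}\log_2\Lambda)^C$. There is a Transformer of width at most $PW$ and depth at most $P+L$ such that
\[
\sup_{n\ge1}\ \max_{\X\in[0,1]^{d\times n}}|\TF(\X)-\Phi_F(\X)|\le\eps .
\]
It can be chosen of size at most $(\size(F)/\eps)^C$. It has three active attention layers, the last of which is uniform. If more active layers are allowed, the same bounds hold with a single head in each layer.
\end{thm}

Here even the values of the parameters are independent of $n$. For polynomials we obtain a bound in both directions.

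\begin{thm}\label{th2}
Let $f$ be a column-symmetric polynomial of degree at most $s$ on $[0,1]^{d\times n}$, where $s\ge1$ and $\|f\|_{L^\infty}\le1$. Put $r=\min\{n,\lceil16s^4/\eps\rceil\}$. Then
\[
\CT_{3\eps}(f)\le\big(\CN_\eps(f_r)/\eps\big)^C
\qquad\text{and}\qquad
\CN_{2\eps}(f_r)\le\big(s\,\CT_\eps(f)/\eps\big)^C .
\]
\end{thm}

Thus $f$ needs a large Transformer only if its restriction to a few columns is already hard for ordinary networks. The length, the rank and the number of monomials cause no further superpolynomial cost. The next statement includes all polynomials treated in \cite{TI25}.

\begin{cor}\label{cor1}
If in addition the absolute values of the coefficients of $f$ sum to at most $1$, then $\CT_\eps(f)\le(ds/\eps)^C$.
\end{cor}

Theorems \ref{th1} and \ref{th2} require attention weights that depend on the input, already at rank two.

\begin{thm}\label{th3}
Let $M\ge4$ be a power of $4$, let $k\ge1$, and put $d=kM$ and $s=3k$. There is a polynomial $\Psi:[0,1]^{d\times2}\to[-1,1]$ of degree $s$ with the following properties.
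\begin{enumerate}
\item A Transformer of size $(d/\eps)^C$ approximates $\Phi_\Psi$ within $\eps$ for all $n$.
\item Suppose that for infinitely many $n$, some Transformer of width $W$ and depth $L$ with only uniform attention layers approximates $\Phi_\Psi$ within $1/8$ on $[0,1]^{d\times n}$. Its parameters may be arbitrary real numbers depending on $n$. Then
\[
WL+1>10^{-4}(3d/s)^{s/12}.
\]
\end{enumerate}
\end{thm}

\subsection{Examples}

\begin{ex}
Let $F(\y_1,\dots,\y_r)=\prod_{a<b}\prod_{l=1}^d(1-y_{la}y_{lb})$. If the columns of $\X$ are indicator vectors of sets, then $\Phi_F(\X)$ is the proportion of $r$-tuples that are pairwise disjoint. The kernel has degree $dr(r-1)$ and coefficients of both signs. It takes only $O(dr^2)$ multiplications of numbers in $[0,1]$, so Lemma \ref{lm:arith} and Theorem \ref{th1} give a Transformer of size $\poly(d,r,1/\eps)$.
\end{ex}

\begin{ex}
Let $\varphi$ take values in $[-1,1]^w$, and let $\psi:[-1,1]^w\to[-1,1]$ be $\lambda$-Lipschitz in the Euclidean norm. Consider
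\[
g(\X)=\frac1n\sum_i\psi\Big(\frac1{n^k}\sum_{j_1,\dots,j_k}\varphi(\x_i,\x_{j_1},\dots,\x_{j_k})\Big).
\]
The kernel $F(\x,\Y_1,\dots,\Y_T)=\psi\big(T^{-1}\sum_t\varphi(\x,\Y_t)\big)$, where each $\Y_t$ has $k$ columns, satisfies $|g-\Phi_F|\le\lambda\sqrt{w/T}$ by a variance bound. Hence $g$ has a Transformer of size polynomial in $\lambda$, $1/\eps$ and the sizes of FNNs approximating $\varphi$ and $\psi$. Softmax attention to $k$-tuples, followed by a Lipschitz readout and mean pooling, has this form: $\varphi$ lists the numerators and the denominator, and $\psi$ divides. Scores in $[-B,B]$ contribute a factor $e^{O(B)}$ to $\lambda$. In this setting, attention of any order with logarithmically bounded scores reduces to ordinary attention at polynomial cost.
\end{ex}

\section{Proof Outline}\label{sec4}

We describe Transformers as procedures that alternate between column-wise FNNs and groups of attention heads. Lemma \ref{lm:assemble} puts such a procedure into the form of Section \ref{sec2}.

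\subsection{Codings of Columns}
We want to replace each column by a binary word. A continuous network cannot do so everywhere, so it also reports whether the word is reliable.

\begin{defi}[Coding]
Let $0<\rho\le1/2$. A \emph{$\rho$-coding} of length $b$ is an FNN $\x\mapsto(z(\x),w(\x))\in[0,1]^b\times[0,1]$ on $[0,1]^d$ with two properties. If $w(\x)>0$, then the \emph{code} $z(\x)$ lies in $\{0,1\}^b$. Any two points with $w>0$ and the same code are within distance $\rho$.

Given $\X$, a column is \emph{good} if $w(\x_i)=1$. We write $g_z$ for the proportion of columns that are good and have code $z$, and call $\kappa=1-\sum_zg_z$ the \emph{defect}.
\end{defi}

Shifted grids give the following lemma, which is proved in Appendix \ref{appB}.

\begin{lem}\label{lm:code}
For every integer $\Gamma\ge1$ there are $\Gamma$ $\rho$-codings, of size $\poly(d,\Gamma,\log(1/\rho))$, such that each $\x\in[0,1]^d$ has $w(\x)=1$ for all but at most $d$ of them.
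\end{lem}

\subsection{Summary of the Proof of Theorem \ref{th1}}
Table \ref{tab1} lists the steps.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c}
Task & Analysis & Layer used\\ \hline\hline
Give each column an address & Section \ref{sec6.1} & First attention\\ \hline
Compute the addresses of its sample & Section \ref{sec5} & Feed-forward\\ \hline
Fetch the sample & Section \ref{sec6.2} & Second attention\\ \hline
Evaluate $F$ on the sample & Section \ref{sec7.2} & Feed-forward\\ \hline
Average the estimates & Section \ref{sec7.2} & Uniform attention\\ \hline
Select a resolution & Section \ref{sec7.3} & Feed-forward
\end{tabular}
\medskip
\caption{The steps of the construction}\label{tab1}
\end{table}

First, suppose that $N$ columns have positions. We attach a small sample to each position, so that most samples are accurate whatever the columns are.

\begin{prop}\label{prop1}
Let $F:[0,1]^{d\times r}\to[-1,1]$ be $\Lambda$-Lipschitz, let $N=2^k$ with $k\ge1$, and let $0<\gamma\le1/2$. There are maps $\sigma_{tj}:[N]\to[N]$, for $1\le t\le T$ and $1\le j\le r$, such that every $\Y=(\y_v)_{v\in[N]}\in[0,1]^{d\times N}$ satisfies
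\begin{equation}\label{eq:sampler}
\frac1N\sum_{v\in[N]}\Big|\frac1T\sum_{t=1}^TF(\y_{\sigma_{t1}(v)},\dots,\y_{\sigma_{tr}(v)})-\Phi_F(\Y)\Big|\le\gamma .
\end{equation}
An FNN computes $\sigma_{tj}(v)$ exactly from the binary digits of $v$. Its size and $T$ are at most $\poly(d,r,k,1/\gamma,\log\Lambda)$.
\end{prop}

Second, we create positions. The columns are laid out on $[0,1]$ in the lexicographic order of their codes, and each column can read from any address.

\begin{prop}\label{prop2}
Fix a $\rho$-coding and $0<\theta\le1/2$. There is a Transformer with one active attention layer, of size polynomial in the size of the coding and in $\log(1/(\theta\rho))$, with the following property. For every $n$ and every $\X$ with $\kappa\le1/2$, there is a probability vector $(p_z)_{z\in\{0,1\}^b}$ with $p_z\ge g_z$ such that, with $a_z=\sum_{z'<z}p_{z'}$:
\begin{enumerate}
\item Column $i$ holds numbers $\hat a_i,\hat p_i\in[0,1]$. If it is good with code $z$, then $|\hat a_i-a_z|\le\theta$ and $|\hat p_i-p_z|\le\theta$.
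\item One further attention head, with fixed parameters obeying the same size bound, returns $\y(u)$ to any column that presents a number $u$. The function $\y:\R\to[0,1]^d$ depends only on $\X$. If $a_z+\theta\le u\le a_z+g_z-\theta$, then $\y(u)$ is within $2\rho$ of every good column with code $z$.
\end{enumerate}
\end{prop}

Third, we apply Proposition \ref{prop1} to the columns $\y(v/N)$. The resolution $N$ must be fine enough to represent $\X$. It must also be coarse enough that the distinct columns of $\X$ occupy a substantial share of the $N$ positions. We show that one resolution meets both requirements and that the Transformer can find it.

\begin{prop}\label{prop3}
Let $F$ be as in Theorem \ref{th1}, with parameters bounded by $B$. Let $0<\eta\le1/100$ and fix an $(\eta/\Lambda)$-coding. There is a Transformer with values in $[-1,1]$ such that
\[
|\TF(\X)-\Phi_F(\X)|\le52r\eta\qquad\text{whenever }\kappa\le\eta^2 .
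\]
It has three active attention layers, the last of which is uniform. Its width, depth and parameters are bounded by $P'W$, $P'+L$ and $2^{P'}(1+B)$, where $P'$ is polynomial in $r$, $1/\eta$, $\log\Lambda$ and the size of the coding.
\end{prop}

Finally, averaging over the codings of Lemma \ref{lm:code} removes the condition on the defect.

\section{Proof of Proposition \ref{prop1}}\label{sec5}

Choose a grid $\Omega\subset[0,1]^d$ that comes within $\gamma/(8\Lambda)$ of every point, with $\log|\Omega|=O(d\log(\Lambda/\gamma))$. Rounding the columns to $\Omega$ changes the left side of \eqref{eq:sampler} by at most $\gamma/4$. It therefore suffices to prove the bound $\gamma/2$ for columns in $\Omega$.

\subsection{A Norm Adapted to the Kernel}
Let $\mathcal G$ consist of the functions $\Omega\to[-1,1]$ obtained from $F$ or $-F$ by fixing all arguments but one at points of $\Omega$. Then $|\mathcal G|\le2r|\Omega|^{r-1}$. For probability measures $\mu,\nu$ on $\Omega$, replacing the factors of $\mu^{\otimes r}$ by $\nu$ one at a time gives
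\begin{equation}\label{eq:hybrid}
|\Phi_F(\mu)-\Phi_F(\nu)|\le r\max_{g\in\mathcal G}|\mu(g)-\nu(g)| .
\end{equation}
Let $\mathcal C\subset\R^{\mathcal G}$ be the convex hull of the vectors $(g(\y))_{g\in\mathcal G}$ with $\y\in\Omega$. For a square matrix $A$ indexed by a finite set $V$, define the seminorm
\[
\|A\|_*=\max_{\xi\in\mathcal C^V}\frac1{|V|}\sum_{v\in V}\Big\|\sum_{v'\in V}A_{vv'}\xi_{v'}\Big\|_\infty .
\]

\begin{lem}\label{lm:norm}
If $U$ and $U'$ are doubly stochastic, then $\|UAU'\|_*\le\|A\|_*$. Moreover, $\|I\otimes A\|_*$ and $\|A\otimes I\|_*$ are at most $\|A\|_*$.
\end{lem}

\begin{proof}
The matrix $U'$ maps $\mathcal C^V$ into itself, since $\mathcal C$ is convex. The matrix $U$ does not increase $\sum_v\|\zeta_v\|_\infty$ for any family of vectors $(\zeta_v)$, since its entries are nonnegative and its columns sum to one. For the tensor products, the maximized quantity is an average of quantities bounded by $\|A\|_*$.
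\end{proof}

We write $J$ for a doubly stochastic matrix with all entries equal. The matrix of a permutation $\pi$ has entry $1$ at each $(v,\pi(v))$.

\subsection{A Small Random Graph}
Put $\delta=\gamma/(8rk)$. Let $q\ge2$ be the least power of two exceeding $32\delta^{-2}\ln(|\Omega||\mathcal G|)$, and put $m=q^2$.

\begin{lem}\label{lm:base}
There are permutations $(\pi_a)_{a\in[q]}$ of $[m]$ whose average matrix $H$ satisfies $\|H-J\|_*\le\delta$.
\end{lem}

\begin{proof}
Choose the permutations independently and uniformly. For $(\y_c)\in\Omega^m$ and $(g_c)\in\mathcal G^m$, put
\[
Z=\sum_{a\in[q]}\sum_{c\in[m]}g_c(\y_{\pi_a(c)}).
\]
By convexity, the maximum defining $\|\cdot\|_*$ is attained at extreme points. Since $\mathcal G=-\mathcal G$, it follows that $\|H-J\|_*$ is the largest of the $(|\Omega||\mathcal G|)^m$ quantities $(Z-\E Z)/(qm)$.

As in \cite{Mau79}, reveal the $qm$ values $\pi_a(c)$ one by one. The completions of two possible next values can be coupled to differ by one transposition, which changes $Z$ by at most $4$. So the Doob martingale has increments at most $4$, and Azuma's inequality gives
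\[
\Pr[Z-\E Z>\delta qm]\le e^{-\delta^2qm/32}<(|\Omega||\mathcal G|)^{-m}.
\]
A union bound finishes the proof.
\end{proof}

The degree $q$ required in this argument does not depend on the number $m$ of vertices. This is why we may take $m=q^2$, which keeps the degree fixed in the iteration below.

\subsection{Iterating the Zig-Zag Product}
Write $N=2^{k_0}m^\ell$ with $1\le2^{k_0}<m$, so that $\ell\le k$. We define sets $V_i$ and permutations $(\tau^i_e)_{e\in[m]}$ of $V_i$, and let $G_i$ be their average matrix. Start with $V_0=\mathbb Z/2^{k_0}\mathbb Z$ and $\tau_e^0(v)=v+e$. Then $G_0=J$, because $2^{k_0}$ divides $m$. Identify the index set $[m]$ with $[q]^2$, put $V_{i+1}=V_i\times[m]$, and define
\begin{equation}\label{eq:zigzag}
\tau^{i+1}_{(a,a')}(v,c)=\big(\tau^i_{\pi_a(c)}(v),\ \pi_{a'}(\pi_a(c))\big).
\end{equation}
If $R$ is the matrix of the permutation $(v,c)\mapsto(\tau_c^i(v),c)$, then
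\[
G_{i+1}=(I\otimes H)R(I\otimes H)\qquad\text{and}\qquad(I\otimes J)R(I\otimes J)=G_i\otimes J .
\]
Hence
\begin{align*}
G_{i+1}-J\otimes J={}&(I\otimes(H-J))R(I\otimes H)+(I\otimes J)R(I\otimes(H-J))\\
&+((G_i-J)\otimes I)(I\otimes J).
\end{align*}
Lemmas \ref{lm:norm} and \ref{lm:base} give $\|G_{i+1}-J\|_*\le2\delta+\|G_i-J\|_*$. Thus $\|G_\ell-J\|_*\le2k\delta=\gamma/(4r)$.

Identify $V_\ell$ with $[N]$ by concatenating binary digits, and write $\tau_e=\tau_e^\ell$. Given $\Y\in\Omega^N$, let $\Y^{(v)}=(\y_{\tau_e(v)})_{e\in[m]}$. Take $\xi_v=(g(\y_v))_{g\in\mathcal G}$ in the definition of $\|\cdot\|_*$. Together with \eqref{eq:hybrid}, this gives
\begin{equation}\label{eq:nbhd}
\frac1N\sum_v|\Phi_F(\Y^{(v)})-\Phi_F(\Y)|\le r\|G_\ell-J\|_*\le\gamma/4 .
\end{equation}

\subsection{Size of the Sampler}
The average $\Phi_F(\Y^{(v)})$ still has $m^r$ terms. Choose $T$ tuples $(e_{t1},\dots,e_{tr})\in[m]^r$ independently and uniformly. For a fixed matrix in $\Omega^m$, Hoeffding's inequality shows that the average of $F$ over these tuples differs from the full average by more than $\gamma/4$ with probability at most $2e^{-T\gamma^2/32}$. For $T>32\gamma^{-2}\ln(2|\Omega|^m)$, one choice of tuples therefore works for all of $\Omega^m$. With $\sigma_{tj}=\tau_{e_{tj}}$, inequality \eqref{eq:nbhd} gives the required bound $\gamma/2$.

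By \eqref{eq:zigzag}, evaluating $\tau_e$ takes $2\ell$ look-ups in a table with $qm$ entries and one addition. This is a Boolean circuit of size $\poly(m,k)$, and hence an FNN of such a size by Lemma \ref{lm:exact}. \qed

\section{Proof of Proposition \ref{prop2}}\label{sec6}

Each column first computes $(z_j,w_j)=(z(\x_j),w(\x_j))$. Let $\mathcal V=\{j:w_j>0\}$. For $\beta>0$ to be chosen, put
\[
\omega_j=e^{\beta(w_j-1)},\qquad Z=\sum_{j\in\mathcal V}\omega_j,\qquad p_z=\frac1Z\sum_{j\in\mathcal V,\ z_j=z}\omega_j .
\]
Good columns have $\omega_j=1$, so $n/2\le Z\le n$ and $p_z\ge g_z$. For a binary word $\zeta$, let $p(\zeta)$ be the total mass of the codes that begin with $\zeta$. We write $z_{<t}$ for the first $t-1$ digits of $z$.

\subsection{Computing Addresses}\label{sec6.1}
We use $b$ heads. In head $t$, column $j$ has value $z_{jt}$, and column $i$ gives it the score
\[
\beta(w_j-1)-\beta\sum_{l<t}(z_{il}+z_{jl}-2z_{il}z_{jl}).
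\]
This is an inner product of affine functions of the two columns, and each term of the sum is nonnegative. Let $i\in\mathcal V$ have code $z$. The exponential of the score is $\omega_j$ if $j\in\mathcal V$ and $z_j$ begins with $z_{<t}$. Otherwise it is at most $e^{-\beta}$. The head therefore returns a number $c_t\in[0,1]$ of the form
\[
c_t=\frac{p(z_{<t}1)+\lambda'}{p(z_{<t})+\lambda},\qquad0\le\lambda'\le\lambda\le2e^{-\beta}.
\]
It follows that
\begin{equation}\label{eq:cond}
|c_t\,p(z_{<t})-p(z_{<t}1)|=|\lambda'-c_t\lambda|\le2e^{-\beta}.
\end{equation}
This holds however rare the code is, which is why $\beta$ need not depend on $n$.

Starting from $\hat p^{(0)}=1$ and $\hat a^{(0)}=0$, column $i$ computes
\[
\hat p^{(t)}=\hat p^{(t-1)}\big(z_{it}c_t+(1-z_{it})(1-c_t)\big),\qquad
\hat a^{(t)}=\hat a^{(t-1)}+z_{it}(1-c_t)\hat p^{(t-1)} .
\]
By \eqref{eq:cond} and induction, $|\hat p^{(t)}-p(z_{<t+1})|\le2te^{-\beta}$. Since $a_z=\sum_tz_{it}\,p(z_{<t}0)$, we also have $|\hat a^{(b)}-a_z|\le2b^2e^{-\beta}$. All factors lie in $[0,1]$. If each product is approximated within $e^{-\beta}$ by Lemma \ref{lm:arith}, and intermediate values are clipped to $[0,1]$, the errors remain $O(b^2e^{-\beta})$.

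Thus, for some $\beta=O(\log(b/\theta))$, every column $i\in\mathcal V$ with code $z$ obtains the approximations
\[
\hat a_i\approx a_z,\qquad\hat p_i\approx p_z,\qquad k_i\approx2a_z+p_z,\qquad k_i'\approx a_z(a_z+p_z),
\]
each within $\theta^2/8$. In all columns we clip $k_i$ to $[0,2]$ and the other three numbers to $[0,1]$. This proves (1).

\subsection{Reading from an Address}\label{sec6.2}
Put $\beta'=2\theta^{-2}\ln(1/(\theta\rho))$. Column $j$ has value $\x_j$, and a column presenting $u$ gives it the score $\beta'(uk_j-k_j'+2w_j-2)$. The result $\y(u)$ is a convex combination of the columns, and it depends only on $u$ and $\X$.

Let $a_z+\theta\le u\le a_z+g_z-\theta$. Subtracting $\beta'u^2$ from all scores does not change the softmax. After this subtraction, the score of a column $j\in\mathcal V$ with code $z'$, divided by $\beta'$, is within $\theta^2/4$ of
\[
(u-a_{z'})(a_{z'}+p_{z'}-u)+2(w_j-1).
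\]
The good columns with code $z$ thus have scores at least $3\beta'\theta^2/4$, and there are $ng_z\ge2\theta n$ of them. Columns in $\mathcal V$ with another code have scores at most $\beta'\theta^2/4$, because $u$ lies outside their intervals $[a_{z'},a_{z'}+p_{z'}]$. Columns outside $\mathcal V$ have scores at most $\beta'(2u-u^2-2)<0$. The last two groups together receive attention at most $e^{-\beta'\theta^2/2}/(2\theta)\le\rho$. Every remaining column is within $\rho$ of each good column with code $z$. This proves (2). The size bound holds because $\log\beta'=O(\log(1/(\theta\rho)))$. \qed

\section{Proof of Proposition \ref{prop3}}\label{sec7}

Put $\rho=\eta/\Lambda$, $K=b+\lceil\log_2(1/\eta)\rceil$ and $\theta=\eta^22^{-K}$, and apply Proposition \ref{prop2}. Fix $\X$ with $\kappa\le\eta^2$. The Transformer treats all $N\in\{2,4,\dots,2^K\}$ in parallel. Define
\[
\Y_N=(\y(v/N))_{v\in[N]},\qquad\Delta_N=\sum_z\min(p_z,1/N).
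\]
The number $\Delta_N$ has two roles. It bounds the mass lost in passing from $\X$ to $\Y_N$, and it measures the share of the positions that the columns occupy.

\subsection{Error of a Resolution}
We claim that
\begin{equation}\label{eq:res}
|\Phi_F(\Y_N)-\Phi_F(\X)|\le2\eta+2r(\kappa+2\Delta_N).
\end{equation}
The intervals $[a_z+\theta,a_z+g_z-\theta]$ are disjoint, and the one for $z$ contains at least $Ng_z-2$ of the points $v/N$. By Proposition \ref{prop2}(2), we can couple $\mu_{\X}$ and $\mu_{\Y_N}$ so that the two points are within $2\rho$ with probability at least
\[
\sum_z\max(g_z-2/N,0)=1-\kappa-\sum_z\min(g_z,2/N)\ge1-\kappa-2\Delta_N .
\]
Take $r$ independent copies of the coupling. If all pairs are within $2\rho$, the two values of $F$ differ by at most $2\rho\Lambda=2\eta$. Otherwise they differ by at most $2$. This proves \eqref{eq:res}.

\subsection{Averaging the Local Estimates}\label{sec7.2}
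Apply Proposition \ref{prop1} with $\gamma=\eta^2$, and put
\[
E_N(v)=\frac1T\sum_{t}F\big(\y(\sigma_{t1}(v)/N),\dots,\y(\sigma_{tr}(v)/N)\big),\qquad
e_N(v)=|E_N(v)-\Phi_F(\Y_N)| .
\]
Then $\sum_ve_N(v)\le\eta^2N$. A column holding the digits of $v$ can compute $E_N(v)$ exactly. It evaluates the maps $\sigma_{tj}$, uses $rT$ heads in the second attention layer, and runs $T$ copies of $F$.

Column $i$ performs this computation three times. It obtains the digits by applying the network of Lemma \ref{lm:exact}(3), with tolerance $1/4$, to the numbers
\[
\clip_{[0,N-1]}(N\hat a_i-l/3),\qquad l=0,1,2 .
\]
Let $E_{N,i}\in[-1,1]$ be the median of the three results; this use of a median follows \cite{Lu21}. At most one of the three numbers has fractional part above $3/4$. So at least two runs return values $E_N(v)$ with $0\le N\hat a_i-v\le17/12$, and the median lies between these two values. For a good column with code $z$ we have $|N\hat a_i-Na_z|\le\eta^2$, and hence
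\begin{equation}\label{eq:local}
|E_{N,i}-\Phi_F(\Y_N)|\le\sum_{v\in[N]:\,|v-Na_z|\le2}e_N(v).
\end{equation}

All columns with a frequent code might use the same inaccurate sample, so we reduce their weight. Let $\chi(t)=1/\max(1,t)$. This function is $1$-Lipschitz and satisfies $p_z\chi(Np_z)=\min(p_z,1/N)$. By Lemma \ref{lm:arith}, each column computes $\chi(N\hat p_i)$ and $\chi(N\hat p_i)E_{N,i}$ within $\eta^2$. The uniform attention layer returns the means $D_N$ and $S_N$ of these two quantities.

\begin{lem}\label{lm:pool}
We have $|D_N-\Delta_N|\le4\eta^2$ and $|S_N-D_N\Phi_F(\Y_N)|\le11\eta^2$.
\end{lem}

\begin{proof}
Define
\[
D'=\frac1n\sum_{i\text{ good}}\chi(Np_{z_i}),\qquad S'=\frac1n\sum_{i\text{ good}}\chi(Np_{z_i})E_{N,i}.
\]
Then $|D_N-D'|$ and $|S_N-S'|$ are at most $\eta^2+N\theta+\kappa\le3\eta^2$. Also
\[
0\le\Delta_N-D'=\sum_z(p_z-g_z)\chi(Np_z)\le\kappa,
\]
which gives the first bound. By \eqref{eq:local} and $g_z\le p_z$,
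\[
|S'-D'\Phi_F(\Y_N)|\le\sum_{v\in[N]}e_N(v)\sum_{z:\,|v-Na_z|\le2}\min(p_z,1/N).
\]
For fixed $v$, the intervals $[a_z,a_z+\min(p_z,1/N))$ in the inner sum are disjoint and lie in $[(v-2)/N,(v+3)/N]$. The inner sum is thus at most $5/N$, and the right side is at most $5\eta^2$. The second bound follows.
\end{proof}

\subsection{Selecting the Resolution}\label{sec7.3}
We have $\Delta_2\ge1/2$, $\Delta_{2^K}\le2^{b-K}\le\eta$ and $\Delta_{2N}\ge\Delta_N/2$. Hence some $N$ satisfies $3\eta\le\Delta_N\le6\eta$, and for this $N$ we have $2\eta\le D_N\le7\eta$. Conversely, suppose that $\eta\le D_N\le8\eta$. Then $\Delta_N\le9\eta$, and Lemma \ref{lm:pool} and \eqref{eq:res} give
\[
|S_N/D_N-\Phi_F(\X)|\le11\eta+2\eta+38r\eta\le51r\eta .
\]
Let $R_N\in[-1,1]$ approximate $\clip_{[-1,1]}(S_N/\max(D_N,\eta))$ within $\eta$. Let $\phi$ be the trapezoid function that equals $1$ on $[2\eta,7\eta]$ and $0$ outside $[\eta,8\eta]$. The Transformer outputs
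\[
\clip_{[-1,1]}\Big(\max_N\big(R_N-2+2\phi(D_N)\big)\Big).
\]
Terms with $\phi(D_N)=0$ are at most $-1$, and the other terms are at most $\Phi_F(\X)+52r\eta$. Some term has $\phi(D_N)=1$, and it is at least $\Phi_F(\X)-52r\eta$. This proves the error bound.

The construction runs polynomially many copies of $F$, all in parallel. Every other component has polynomial size by Propositions \ref{prop1} and \ref{prop2} and Appendix \ref{appA}. \qed

\section{Combining Pieces to Prove Theorems \ref{th1} and \ref{th2}}\label{sec8}

\subsection{Averages of Arbitrary Rank}
Put $\eta=\eps/(54r)$ and $\Gamma=\lceil d/\eta^3\rceil$. Run the Transformers of Proposition \ref{prop3} for the $\Gamma$ codings of Lemma \ref{lm:code} side by side, sharing the three attention layers, and average their outputs. For any $\X$, the mean defect of the codings is at most $d/\Gamma\le\eta^3$. So the defect exceeds $\eta^2$ for at most a fraction $\eta$ of them, and the error is at most $52r\eta+2\eta\le\eps$.

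The bounds on width and depth follow from Proposition \ref{prop3}. If the parameters of $F$ are bounded by $B$, then $F$ is $(WB)^L$-Lipschitz. We may therefore assume $\log\Lambda\le\poly(\size F)$. Since $dr\le\size(F)$, the size bound follows. The single-head version follows from Lemma \ref{lm:assemble}. This proves Theorem \ref{th1}. \qed

\subsection{From Polynomials to Averages}
Let $f$ and $r$ be as in Theorem \ref{th2}. Expanding $f$ into monomials can produce very large coefficients, so we use only the bound on its values.

\begin{lem}\label{lm:sample}
If $r<n$, then $|f(\X)-\Phi_{f_r}(\X)|\le\eps$ for all $\X\in[0,1]^{d\times n}$.
\end{lem}

\begin{proof}
The polynomial $f$ is a linear combination of $1$ and of sums $\sum\x_{i_1}^{\boldsymbol p_1}\cdots\x_{i_k}^{\boldsymbol p_k}$ over distinct indices, with $k\le s$. By inclusion--exclusion over coinciding indices, each such sum is a polynomial of degree at most $k$ in the power sums $\sum_i\x_i^{\boldsymbol p}$; see \cite[Lemmas 3 and 6]{TI25}. Hence $f(\X)=\bar f(\mu_{\X})$, where $\bar f(\mu)$ is a polynomial of degree at most $s$ in finitely many moments of $\mu$. Let $A<\infty$ be the supremum of $|\bar f|$ over finitely supported probability measures on $[0,1]^d$.

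For two such measures $\nu$ and $\xi$, the function $h_\xi(t)=\bar f((1-t)\nu+t\xi)$ is a polynomial of degree at most $s$, bounded by $A$ on $[0,1]$. Markov's inequality $\|h'\|_\infty\le2s^2\|h\|_\infty$ for such polynomials gives $|h_\xi''|\le4s^4A$. Moreover, $h_\xi(0)$ does not depend on $\xi$, and $h'_\xi(0)$ is affine in $\xi$. Taylor's formula thus gives, for $\y\sim\mu$,
\[
|\E h_{\delta_{\y}}(t)-h_\mu(t)|\le4s^4At^2 .
\]
Now take weights $\alpha_j\in(0,1)$ with sum $1$ and independent points $\y_j\sim\mu$. Replacing the measures $\delta_{\y_j}$ by $\mu$ one at a time, we obtain
\begin{equation}\label{eq:lind}
\Big|\E\bar f\Big(\sum_j\alpha_j\delta_{\y_j}\Big)-\bar f(\mu)\Big|\le4s^4A\sum_j\alpha_j^2 .
\end{equation}
With $n$ equal weights, the expectation is an average of values of $f$. So $A\le1+4s^4A/n$, and $A\le2$ because $n\ge8s^4$. Next, let $\alpha_j\le2/r$ be the proportion of the $n$ columns filled by $\y_j$ in the definition of $f_r$. The expectation in \eqref{eq:lind} is then $\Phi_{f_r}(\mu)$, and the right side is at most $16s^4/r\le\eps$.
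\end{proof}

We now prove the first inequality of Theorem \ref{th2}. Let $F$ be an FNN within $\eps$ of $f_r$, clipped to $[-1,1]$. If $r<n$, then Lemma \ref{lm:sample} and Theorem \ref{th1} give a Transformer of size $\poly(\size F,1/\eps)$ with error $3\eps$.

If $r=n$, then $dn\le\size(F)$, and we can afford to read the whole input. Let $\Lambda\ge2$ be a Lipschitz constant of $F$ with $\log\Lambda\le\poly(\size F)$. Take $\rho=\eps/(2\Lambda)$, $\theta=1/(2n)$ and $\Gamma=\lceil2dn/\eps\rceil$. All but $dn$ of the $\Gamma$ codings have defect zero. For these, $p_z=g_z$ is a multiple of $1/n$. By Proposition \ref{prop2}(2), the points $\y((v+\frac12)/n)$, $v\in[n]$, are then within $2\rho$ of the columns of $\X$ in some order. Applying $F$ to them gives $f(\X)$ within $2\eps$. The average over all codings has error at most $2\eps+2dn/\Gamma\le3\eps$.

\subsection{From Transformers to Neural Networks}\label{sec8.3}
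Suppose that a Transformer of size $S$ approximates $f$ within $\eps$. Equal columns remain equal in every layer. On the inputs that define $f_r$, it therefore suffices to follow $r$ columns, multiplying the $j$th exponential in each softmax by the proportion $\alpha_j\ge1/(2r)$.

Attention forms convex combinations, so all entries and scores are bounded by $2^{O(S^2)}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so each block is $2^{O(S^2)}$-Lipschitz on a box of such a radius. An error of $\eps2^{-O(S^3)}$ in each block thus gives a total error of at most $\eps$. After subtracting the largest score, each softmax needs only exponentials of nonpositive numbers, products, and the reciprocal of a number in $[1/(2r),1]$. Lemmas \ref{lm:exact} and \ref{lm:arith} give an FNN of size $\poly(S,r,\log(1/\eps))$ that is within $2\eps$ of $f_r$. This completes the proof of Theorem \ref{th2}. \qed

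\begin{proof}[Proof of Corollary \ref{cor1}]
We use Maurey's empirical method. The absolute values of the coefficients of $f_r$ also sum to at most $1$. So $f_r$ is the mean of a random function that is either zero or a signed monomial of degree at most $s$. Each such function is bounded by $1$ and is $s$-Lipschitz. By Hoeffding's inequality and a union bound over a grid of mesh $\eps/(8s)$, some average of $O(dr\eps^{-2}\log(s/\eps))$ of them is uniformly within $\eps/2$ of $f_r$. Lemma \ref{lm:arith} gives $\CN_\eps(f_r)\le\poly(d,s,1/\eps)$. Apply Theorem \ref{th2} and replace $\eps$ by $\eps/3$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec9}

\subsection{The Target Polynomial}
Rescale $[0,1]$ affinely to $[-1,1]$. Index the $d=kM$ rows by pairs $(l,c)$ with $1\le l\le k$ and $c\in\mathbb F_2^{\log_2M}$. Using the Hadamard decoding of \cite{BV97}, define
\[
\hat y_l(c)=\frac1M\sum_e(-1)^{c\cdot e}y_{l,e},\qquad
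\Psi(\x,\y)=\prod_{l=1}^k\sum_cx_{l,c}\,\hat y_l(c)^2 .
\]
The degree is $3k$. Parseval's identity gives $\sum_c\hat y_l(c)^2\le1$, so each factor lies in $[-1,1]$. Part (1) now follows from Lemma \ref{lm:arith} and Theorem \ref{th1}.

Put $t=k\log_2M$, an even number, so that $2^{t/4}=(3d/s)^{s/12}$. Let $\Sigma=\mathbb F_2^t\setminus\{0\}$, and identify $a=(a_1,\dots,a_k)\in\Sigma$ with the column $x_{l,c}=(-1)^{a_l\cdot c}$. Then $\Psi(a,a')=(-1)^{a\cdot a'}$. Write $\Phi=\Phi_\Psi$. Probability vectors on $\Sigma$ satisfy $|\Phi(\mu)-\Phi(\nu)|\le2\|\mu-\nu\|_1$, and the uniform vector $\mu_0$ has $\Phi(\mu_0)=-1/|\Sigma|<0$.

\begin{lem}\label{lm:fool}
Let $V\subset\R^\Sigma$ be a subspace that contains the constants and has dimension $Q\le10^{-4}2^{t/4}$. There is a probability vector $\nu$ with $\Phi(\nu)\ge0.4$ and $\nu(g)=\mu_0(g)$ for all $g\in V$.
\end{lem}

\begin{proof}
Let $A\subset\mathbb F_2^t$ be a uniformly random subspace of dimension $t/2$, so that $A^\perp$ has the same law. Put $N_0=2^{t/2}-1$. Let $\omega$ be the average of the uniform measures on $A\setminus\{0\}$ and on $A^\perp\setminus\{0\}$. A character sums to at least $-1$ over the nonzero elements of a subspace. Hence $\Phi(\omega)\ge\frac12-\frac1{2N_0}\ge0.49$.

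Invertible linear maps act transitively on ordered pairs of distinct elements of $\Sigma$. So $A\setminus\{0\}$ has the same one- and two-point inclusion probabilities as a uniform $N_0$-subset of $\Sigma$. Consequently $\E\omega=\mu_0$, and every $e\in\R^\Sigma$ satisfies
\begin{equation}\label{eq:var}
\E(\omega(e)-\mu_0(e))^2\le\mu_0(e^2)/N_0 .
\end{equation}

Let $D$ be the minimum of $\frac12\|\omega-\nu\|_1=\max_{0\le h\le1}(\omega(h)-\nu(h))$ over all $\nu\ge0$ that agree with $\mu_0$ on $V$. Linear programming duality gives
\[
D=\max\{\omega(h)-\mu_0(g):\ g\in V,\ 0\le h\le1,\ h\le g\}.
\]
Since $D\ge0$, a maximizer has $g\ge0$ and $\mu_0(g)\le1$. Choose an Auerbach basis $g_1,\dots,g_Q$ of $V\subset L^1(\mu_0)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $g\le G\coloneqq\sum_i|g_i|$. The set $U=\{G\le100Q\}$ does not depend on $A$. We have $\mu_0(U^c)\le0.01$ and $\mu_0(g^2\mathbf 1_U)\le100Q$. If $(e_i)$ is an orthonormal basis of $\mathbf 1_UV\subset L^2(\mu_0)$, then
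\[
D\le\omega(U^c)+(\omega-\mu_0)(g\mathbf 1_U)\le\omega(U^c)+10\sqrt Q\Big(\sum_i(\omega(e_i)-\mu_0(e_i))^2\Big)^{1/2}.
\]
By \eqref{eq:var}, $\E D\le0.01+10Q/\sqrt{N_0}\le0.02$. For some $A$, the minimizing $\nu$ thus has $\Phi(\nu)\ge0.49-0.08$.
\end{proof}

\subsection{Uniform Attention on Long Inputs}
Suppose that the Transformers in part (2) exist and that $WL+1\le10^{-4}2^{t/4}$. A uniform attention layer adds to each column a linear function of the mean column. For any probability vector $\mu$ on $\Sigma$, run the Transformer for length $n$ on the columns $a\in\Sigma$, taking all means with respect to $\mu$. Let $T_n(\mu)$ be the output at a fixed column $a_0$. Then
\begin{equation}\label{eq:close}
|T_n(\mu)-\Phi(\mu)|\le1/8
\end{equation}
whenever all entries of $\mu$ are positive multiples of $1/n$.

We first extend \eqref{eq:close} beyond this grid. For each pattern of active ReLU units, the preactivations and the output are polynomials in $\mu$ of degree at most $L$. So the validity of \eqref{eq:close} is determined by the signs of a list of polynomials on the affine hull of the simplex. The length of the list and the degrees are bounded independently of $n$. Delete the zero polynomials, normalize the others, and pass to a subsequence on which the list converges. Let $\Pi\ne0$ be the product of the limits.

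If $\mu$ has positive entries and $\Pi(\mu)\ne0$, then for large $n$ all signs are constant on a fixed neighborhood of $\mu$, and this neighborhood contains a positive grid point. Hence \eqref{eq:close} holds on the whole neighborhood for large $n$.

Choose a probability vector $\xi$ such that $\mu_1=0.99\mu_0+0.01\xi$ has $\Pi(\mu_1)\ne0$. In the run on $\mu_1$, each row entering an attention layer is a function on $\Sigma$. Let $V_n$ be the span of these at most $WL$ functions and the constants. By induction over the layers, $T_n(\mu)=T_n(\mu_1)$ whenever $\mu$ agrees with $\mu_1$ on $V_n$. Let $\nu_n$ be given by Lemma \ref{lm:fool} for $V_n$, and pass to a subsequence with $\nu_n\to\nu$.

For $0<\lambda<0.99$, the probability vector $\mu_1+\lambda(\nu_n-\mu_0)$ agrees with $\mu_1$ on $V_n$, so $T_n$ takes the same value at both. Its limit $\mu^\lambda=\mu_1+\lambda(\nu-\mu_0)$ has positive entries. The polynomial $\lambda\mapsto\Pi(\mu^\lambda)$ is nonzero at $0$, so it has finitely many zeros. For all other $\lambda$, inequality \eqref{eq:close} gives $|\Phi(\mu^\lambda)-\Phi(\mu_1)|\le1/4$ in the limit. Letting $\lambda\to0.99$, we obtain
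\[
\tfrac14\ge\Phi(0.99\nu+0.01\xi)-\Phi(0.99\mu_0+0.01\xi)\ge\Phi(\nu)-\Phi(\mu_0)-0.08\ge0.32,
\]
a contradiction. \qed

The construction in \cite{TI25} appends a zero column and reads the output there. The proof covers this variant too: include that column in every mean with weight $1/(n+1)$.

\section{Discussions}\label{sec10}

\subsection{Softmax Attention vs.\ Summation}
Theorems \ref{th1} and \ref{th3} locate the gain from attention. For averages at a fixed accuracy, passing from summation to pairwise attention can save an exponential factor, and pairwise attention then reaches every higher rank at polynomial cost. The same saving does not arise for positive coefficients: the polynomial $\Psi$ has coefficients of both signs, and its boundedness relies on cancellation.

\subsection{Discussion on Accuracy and Parameters}
Our sizes are polynomial in $1/\eps$. For fixed $d$ and $s$, the size in \cite{TI25} is logarithmic in $1/\eps$, so that construction remains better at very high accuracy.

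In Theorem \ref{th1}, $1/\eps$ cannot be replaced by $\log(1/\eps)$ unless satisfying assignments can be counted by Boolean circuits of polynomial size. To see this, let two columns contain the description of a formula in $r$ variables, followed by the digit $0$ and the digit $1$, respectively. Let $F$ evaluate the formula described in its first argument at the last digits of its $r$ arguments. Then $2^r\Phi_F$ is the number of satisfying assignments. Take $\eps=2^{-r-2}$. By the estimates in Section \ref{sec8.3}, a Transformer of polynomial size can be evaluated on two columns with polynomially many bits of precision.

We have not optimized the exponent $C$. The weights may be exponentially large, although their logarithms are polynomial. Our results concern the existence of networks and do not address training.

\subsection{Discussion on Column-wise Outputs}
The sampler is accurate at most positions, which suffices for an invariant output. We do not know whether a Transformer of polynomial size, independent of $n$, can approximate $n^{-r}\sum F(\x_i,\x_{j_1},\dots,\x_{j_r})$ at every column $i$ simultaneously. We also do not know whether one attention layer before the pooling would suffice in Theorem \ref{th1}.

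\appendix

\section{Basic Properties of Networks}\label{appA}

\begin{lem}\label{lm:assemble}
Consider a procedure that alternates between column-wise FNNs and groups of attention heads. Suppose that queries, keys and values are affine functions of a column, and that the outputs of the heads are appended to the column. Then the procedure is realized by a Transformer with one active attention layer for each group. The width is at most a constant times the largest width of a stage. The depth is at most the sum of the depths of the FNNs plus a constant for each stage. A single head in each layer suffices if the depth is increased by the number of heads.
\end{lem}

\begin{proof}
Since $t=\ReLU(t)-\ReLU(-t)$, a feed-forward layer can cancel its residual term, carry any rows forward, and apply one layer of an FNN. Keep a row of ones to make affine maps linear, and give each head its own zero rows to write in. No head reads rows written by another head of its group, so the heads may also be placed in consecutive blocks.
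\end{proof}

\begin{lem}\label{lm:exact}
The following maps are computed exactly by FNNs.
\begin{enumerate}
\item Maxima, minima, clipping and the median of three numbers, with polynomial size.
\item A Boolean circuit on binary inputs, with size polynomial in that of the circuit.
\item For a tolerance $0<\delta\le1/2$, a map $\R\to[0,1]^k$ that returns the binary digits of $v$ on $[v,v+1-\delta]$ for each $v\in[2^k]$, with size $\poly(k,\log(1/\delta))$.
\item The distance to $\mathbb Z$ on $[0,2^k]$, with size $\poly(k)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), use $\max(a,b)=a+\ReLU(b-a)$. For (2), negation is $1-a$ and conjunction is $\ReLU(a+b-1)$. For (3), the leading digit of the input $t$ is $\clip_{[0,1]}(1+(t-2^{k-1})/\delta)$; subtract $2^{k-1}$ times this digit and repeat. For (4), the fold $t\mapsto|t-2^{k-1}|$ maps $[0,2^k]$ to $[0,2^{k-1}]$ and preserves the distance to $\mathbb Z$. After $k$ folds, take $\min(t,1-t)$.
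\end{proof}

\begin{lem}\label{lm:arith}
Let $R\ge2$ and $0<\delta\le1/2$. The functions $xy$ on $[-R,R]^2$, $e^x$ on $[-R,0]$ and $1/x$ on $[1/R,R]$ are approximated within $\delta$ by FNNs of size $\poly(\log(R/\delta))$.
\end{lem}

\begin{proof}
Yarotsky \cite{Yar17} approximates $xy$ on $[0,1]^2$ within $\delta$ using $O(\log(1/\delta))$ units and bounded parameters; see also \cite{TI25}. Rescaling gives the first claim. For $2^j\ge R$, the power $(1+2^{-j}x)^{2^j}$ is within $R^22^{-j}$ of $e^x$ on $[-R,0]$. For the reciprocal, rescale to $x\in[R^{-2},1]$ and use
\[
\prod_{i=0}^{j-1}\big(1+(1-x)^{2^i}\big)=\frac{1-(1-x)^{2^j}}x .
\]
In both cases $j=O(\log(R/\delta))$ suffices, and repeated squaring uses $O(j)$ products of numbers bounded by $R^2$. It is enough to approximate each product within $\delta R^{-O(j)}$.
\end{proof}

\section{Proof of Lemma \ref{lm:code}}\label{appB}

Put $U=\lceil1/\rho\rceil$ and $k=\lceil\log_2(U+1)\rceil$. For $h\in[\Gamma]$, let $t_l=Ux_l+h/\Gamma\in[0,2^k)$ for $1\le l\le d$. Let $z(\x)$ concatenate the outputs of the network in Lemma \ref{lm:exact}(3) at $t_1,\dots,t_d$, with tolerance $1/(4\Gamma)$. Put
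\[
w(\x)=\min_l\clip_{[0,1]}\big(4\Gamma\operatorname{dist}(t_l,\mathbb Z)-1\big).
\]
If $w(\x)>0$, then every $t_l$ is farther than $1/(4\Gamma)$ from $\mathbb Z$. So $z(\x)$ lists the digits of the integers $\lfloor t_l\rfloor$, and two such points with the same code are within $1/U\le\rho$. If $w(\x)<1$, then $\operatorname{dist}(t_l,\mathbb Z)<1/(2\Gamma)$ for some $l$. For each $l$, this happens for at most one $h$. \qed

\begin{thebibliography}{99}

\bibitem{AA14} S. Aaronson and A. Ambainis. The need for structure in quantum speedups. \emph{Theory of Computing} 10, 2014.

\bibitem{Adl78} L. Adleman. Two theorems on random polynomial time. \emph{FOCS}, 1978.

\bibitem{BGS07} K. Barhum, O. Goldreich and A. Shraibman. On approximating the average distance between points. \emph{APPROX-RANDOM}, 2007.

\bibitem{BV97} E. Bernstein and U. Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.} 26, 1997.

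\bibitem{Bha26} D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

\bibitem{Blo76} G. Blom. Some properties of incomplete U-statistics. \emph{Biometrika} 63, 1976.

\bibitem{Cha19} A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. \emph{ITCS}, 2019.

\bibitem{CPA26} S. Chakrabarti, T. Pitassi and J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422, 2026.

\bibitem{dF26} F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.

\bibitem{FHP25} T. Furuya, M. V. de Hoop and G. Peyr\'e. Transformers are universal in-context learners. \emph{ICLR}, 2025.

\bibitem{LC26} E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

\bibitem{Lu21} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.

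\bibitem{Mau79} B. Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris} 288, 1979.

\bibitem{MN14} M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES} 119, 2014.

\bibitem{MN15} M. Mendel and A. Naor. Expanders with respect to Hadamard spaces and random graphs. \emph{Duke Math. J.} 164, 2015.

\bibitem{Mur19} R. L. Murphy, B. Srinivasan, V. Rao and B. Ribeiro. Janossy pooling: learning deep permutation-invariant functions for variable-size inputs. \emph{ICLR}, 2019.

\bibitem{RVW02} O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. \emph{Ann. of Math.} 155, 2002.

\bibitem{SHT23} C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.

\bibitem{SHT24} C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. \emph{ICML}, 2024.

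\bibitem{Sie26} J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

\bibitem{TI25} N. Takeshita and M. Imaizumi. Approximation of permutation invariant polynomials by transformers: efficient construction in column-size. arXiv:2502.11467, 2025.

\bibitem{Vas17} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem{Wag22} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{Yar17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.

\bibitem{Yun20} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020.

\bibitem{Zha12} M. Zhandry. How to construct quantum random functions. \emph{FOCS}, 2012.

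\bibitem{ZB22} A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
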